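# A Short Proof for the Two-Piece Convex Knapsack Dynamic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg, Poss and Marmor showed that the two-piece convex knapsack problem, which arises in robust extensible bin packing, can be solved in $O(n(P^{\max}+\log n))$ time with a single binary knapsack table. We give a simpler proof of this theorem. One inequality compares an arbitrary feasible point with the table, so that no extreme points, optimality conditions, exchanges or tie-breaking rules are needed. The same starting point shortens the proofs of their two hardness theorems. An $O(n^2/\epsilon)$ approximation scheme follows by applying the main theorem to a rounded instance.

**Keywords:** convex knapsack, robust bin packing, dynamic programming, FPTAS.

## 1. Introduction

Suppose that appointments have been assigned to work shifts, and that their durations may grow subject to a common budget. How large can the overtime cost become? A shift absorbs delay for free until it is full, and then charges a fixed rate. The worst case is therefore the optimum of a continuous knapsack problem in which every profit function is first flat and then linear. Goldberg, Poss and Marmor (2025) call this the *two-piece convex knapsack* problem and use it to generate scenarios for robust extensible bin packing.

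More general convex knapsack problems are treated by Levi et al. (2014), Malaguti et al. (2019), and Slavík and Švígler (2026), and concave minimization by Burke et al. (2008). The usual starting point is an optimal extreme point, which has at most one fractional item. Trying each candidate for that item leads to $n$ knapsack tables. The main theorem of Goldberg et al., their Theorem 3, states that one table suffices in the two-piece case once the items are sorted by slope.

Their proof, the only earlier one we know, first invokes the existence of an optimal extreme point. It then uses a lemma on the slope of the fractional item, which is stated without proof and is related to a result of Burke et al. It also needs a rule for ordering equal slopes, and it ends with four cases, the last of which requires an exchange.

Our contribution is a proof of that theorem, for the same algorithm and running time, with none of these steps. We fix any feasible point and consider the items on their linear pieces. *Each* such item yields an upper bound on the profit of the point, and the table shows that *at least one* of these bounds is matched by the algorithm. We never need to know what an optimal solution looks like.

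The ingredients are classical. The upper bound is the weak duality inequality behind the greedy rule of Dantzig (1957). Fixing the items in use and ordering them by unit cost is standard for the single-sink fixed-charge transportation problem, on which see Herer et al. (1996) and Legault et al. (2023). Della Croce et al. (2017, Theorem 7) read all choices of a distinguished item from one sorted table, for the penalized knapsack problem. What we add is the use of the bound for all items at once, with the table choosing among them. The three theorems, the algorithm and the two reductions below are due to Goldberg et al., whose theorem numbering we keep.

Section 2 states the problems, and Section 3 treats fractional separation. Section 4 concerns the knapsack problem. The main proof is in Section 4.2 and depends only on Section 2. The analysis of the approximation scheme is in the appendix.

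## 2. Formulation and Proof Method

Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. Let $r_+=\max\{r,0\}$, and let $v(A)=\sum_{j\in A}v_j$ for a vector $v$.

In robust extensible bin packing there are $m$ items with nominal sizes $\bar a_i$, and $n$ bins with capacity $V$ and overtime rates $c_j\ge0$. The deviations range over $\mathcal U_\Omega=\{a: 0\le a\le\hat a,\ a([m])\le\Omega\}$. A fractional packing $(y,z)$ satisfies $\sum_j z_{ij}=1$ and $0\le z_{ij}\le y_j\le1$. Its separation problem is

$$
\max_{a\in\mathcal U_\Omega}\ \sum_{j\in[n]}c_j\Big(\sum_{i\in[m]}z_{ij}(\bar a_i+a_i)-Vy_j\Big)_+ . \tag{SEP}
$$

For an integer packing, only the total deviation $x_j$ in each bin matters, and the problem takes the form

$$
P^*=\max\Big\{p(x)=\sum_{j\in[n]}p_j(x_j)\ :\ x([n])\le\Omega,\ 0\le x\le u\Big\},
\qquad p_j(t)=(\gamma_j+\beta_jt)_+ . \tag{2PCK}
$$

We allow any data with $\Omega,u_j,\beta_j\ge0$ and $\gamma_j\le0$. The last condition is the normalization of Goldberg et al., since a positive $\gamma_j$ only adds a constant to the objective. Knapsack item $j$ has *weight* $u_j$ and *profit* $\bar p_j=p_j(u_j)$.

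Both objectives are sums of positive parts. The *active set* $S$ of a point consists of the indices at which the expression inside the positive part is nonnegative. For a feasible point $x$ of (2PCK), this definition gives

$$
p(x)=\sum_{j\in S}(\gamma_j+\beta_jx_j),
\qquad\text{and}\qquad
\bar p_j=\gamma_j+\beta_ju_j\quad\text{for } j\in S. \tag{1}
$$

All three theorems are proved by estimating a sum over the active set.

## 3. Complexity of Fractional Separation

We use the reduction of Goldberg et al. Working with the active set makes their rounding lemma unnecessary.

**Theorem 1.** *For fractional packings, (SEP) is strongly NP-hard.*

*Proof.* We reduce from deciding whether a graph $(N,E)$ has a clique of a given size $K\ge4$. Put $\Omega=\binom K2$, and add disjoint edges if necessary so that $|E|>\Omega$. Take the edges as items and the nodes as bins. Let $\bar a_e=0$, $\hat a_e=c_j=V=1$ and $y_j=1/2$. Let $z_{ej}=1/2$ if $j\in e$, and $z_{ej}=0$ otherwise. Twice the objective of (SEP) is

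$$
g(a)=\sum_{j\in N}\Big(\sum_{e\ni j}a_e-1\Big)_+ .
$$

The incidence vector of the edges of a $K$-clique has $g(a)=K(K-2)=2\Omega-K$.

Conversely, suppose that $a\in\mathcal U_\Omega$ has $g(a)\ge2\Omega-K$. Let $S$ be its active set, $s=|S|$, and $F$ the set of edges with both ends in $S$. Then

$$
2\Omega-K\le g(a)=\sum_{e\in E}|e\cap S|\,a_e-s\le\Omega+a(F)-s .
$$

Since $a(F)\le\Omega$, this gives $s\le K$. Since $a(F)\le\binom s2$, it also gives $(K-s)(K+s-3)\le0$. Hence $s=K$ and $|F|\ge a(F)\ge\binom K2$, so $S$ is a clique. All numbers in the reduction are polynomially bounded. $\square$

## 4. Two-Piece Convex Knapsack

### 4.1 Complexity of (2PCK)

The next reduction is also that of Goldberg et al. Identity (1) replaces their appeal to extreme points.

**Theorem 2.** *Problem (2PCK) is NP-hard, even when all slopes $\beta_j$ are equal.*

*Proof.* Given a subset sum instance with positive integers $w_1,\dots,w_n$ and target $M$, set $\beta_j=2$, $\gamma_j=-w_j$, $u_j=w_j$ and $\Omega=M$. A feasible $x$ with active set $S$ satisfies

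$$
p(x)=2x(S)-w(S)\le x(S)\le M,
$$

so $p(x)=M$ forces $w(S)=x(S)=M$. Conversely, filling the items of a set of weight $M$ earns $M$. $\square$

### 4.2 The Knapsack DP

As in Goldberg et al., the table is indexed by profits. This presupposes that the $\bar p_j$ are integers, while the other data need not be. Let $P^{\max}$ be any positive integer with $P^{\max}\ge P^*$. Running times count arithmetic operations and comparisons.

Number the items so that $\beta_1\ge\dots\ge\beta_n$, with ties in any order. To represent unused capacity, append a dummy item with $\gamma_{n+1}=\beta_{n+1}=0$ and $u_{n+1}=\Omega$. For integers $P\ge0$ and $0\le k\le n$, let

$$
Z(P,k)=\min\{u(T): T\subseteq[k],\ \bar p(T)\ge P\}.
$$

This is the usual binary knapsack table. We have $Z(0,0)=0$ and $Z(P,0)=\infty$ for $P>0$. Splitting on whether $k\in T$ gives

$$
Z(P,k)=\min\big\{Z(P,k-1),\ u_k+Z\big((P-\bar p_k)_+,k-1\big)\big\}. \tag{2}
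$$

**Algorithm 1** (Algorithm 2 of Goldberg et al.).

1. Sort the items. Use (2) to compute $Z(P,k)$ for $0\le P\le P^{\max}$ and $0\le k\le n$.
2. Call a pair $(P,f)$ with $f\in[n+1]$ *admissible* if $0\le P\le P^{\max}$ and the residual capacity $t=\Omega-Z(P,f-1)$ lies in $[0,u_f]$. Find an admissible pair that maximizes $P+p_f(t)$, and denote the maximum by $P'$.
3. For that pair, trace (2) back to a set attaining $Z(P,f-1)$. Fill the items of this set, give $t$ to item $f$, and give $0$ to the others. Output the first $n$ coordinates.

**Theorem 3.** *Algorithm 1 finds an optimal solution of (2PCK) in $O(n(P^{\max}+\log n))$ time.*

*Proof.* Sorting takes $O(n\log n)$ time and the rest takes $O(nP^{\max})$. The pair $(0,n+1)$ is admissible, so there is an output, and by construction it is feasible with profit at least $P'$. It remains to show that $p(x)\le P'$ for every feasible $x$.

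Put $x_{n+1}=0$ and let $S$ be the active set of $x$, which contains $n+1$. For $f\in S$, define

$$
T_f=S\cap[f-1],\qquad P_f=\bar p(T_f),\qquad t_f=\Omega-Z(P_f,f-1)\ \ge\ \Omega-u(T_f).
$$

*Every $f\in S$ gives an upper bound.* By (1) and $x(S)\le\Omega$,

$$
\begin{aligned}
p(x)&\le\beta_f\Omega+\sum_{j\in S}\big(\gamma_j+(\beta_j-\beta_f)x_j\big)\\
&\le\beta_f\Omega+\sum_{j\in T_f}(\bar p_j-\beta_fu_j)+\gamma_f
\ \le\ P_f+\gamma_f+\beta_ft_f .
\end{aligned} \tag{3}
$$

The middle step raises $x_j$ to $u_j$ for $j<f$, where $\beta_j\ge\beta_f$, and drops the terms with $j>f$, which are nonpositive.

*Some $f\in S$ gives an admissible pair.* The first element of $S$ has residual capacity $\Omega\ge0$, so there is a last $f\in S$ with $t_f\ge0$. A set attaining $Z(P_f,f-1)$ then fits in the knapsack, so $P_f\le P^{\max}$. If $f=n+1$, then $t_f\le\Omega=u_f$. Otherwise, let $h$ be the next element of $S$. Adding $f$ to that set shows $Z(P_h,h-1)\le Z(P_f,f-1)+u_f$, so $t_f\le t_h+u_f<u_f$.

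Thus $(P_f,f)$ is admissible, and (3) gives $p(x)\le P_f+p_f(t_f)\le P'$. $\square$

**Remark 1.** Algorithm 1 spells out three points left implicit in the original listing: the index $f=n+1$, the column $k=0$, and the traceback. It also scans the row $P=0$, which appears in the original recursion although the printed loop starts at $P=1$. This row is needed, for example, when $n=1$, $\gamma_1=0$, $\beta_1=\Omega=1$ and $u_1=2$. Since ties may be ordered arbitrarily, the theorem covers the order prescribed by Goldberg et al.

**Remark 2.** The proof also covers their weight-based variant, in which $u$ and $\Omega$ are integer and the profits are arbitrary. Let $\Pi(U,k)$ be the largest profit of a subset of $[k]$ of weight at most $U$. The variant maximizes $\Pi(U,f-1)+p_f(\Omega-U)$ over $f\in[n+1]$ and integers $0\le U\le\Omega$ with $\Omega-U\le u_f$. Take $t_f=\Omega-u(T_f)$ in the proof. Then (3) still holds, $t_f=t_h+u_f$ for consecutive elements $f<h$ of $S$, and $\Pi(u(T_f),f-1)\ge P_f$. Hence the variant is exact, with running time $O(n(\Omega+\log n))$.

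### 4.3 A fully polynomial-time approximation scheme

Goldberg et al. obtain the next bound by the scaling and rounding technique of Ibarra and Kim (1975) and Lawler (1979). We round slightly differently, by lowering the intercepts $\gamma_j$. The rounded problem is then itself an instance of (2PCK), and Theorem 3 applies to it directly.

**Proposition 1.** *For rational data and $0<\epsilon<1$, a feasible solution of (2PCK) with profit at least $(1-\epsilon)P^*$ can be found in $O(n^2/\epsilon)$ time.*

The proof is in Appendix A.

## 5. Conclusion

The correctness of the single-table dynamic program rests on two facts. Inequality (3) holds for every active item, and the residual capacity falls by at most $u_f$ on passing from an active item $f$ to the next. The structure from which the earlier proof proceeds now follows as a consequence. The output of Algorithm 1 is optimal, has at most one fractional item, and that item has the smallest slope among the items used.

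## Appendix A. Proof of Proposition 1

Replace each $u_j$ by $\min\{u_j,\Omega\}$, recompute $\bar p_j$, and delete the items with $\bar p_j=0$. This leaves $P^*$ unchanged. If no item remains, output $0$. Otherwise, let $n$ denote the number of remaining items, all of which have $u_j>0$.

We first compute the classical greedy bound. Put $\rho_j=\bar p_j/u_j$. Since $\gamma_j\le0$, we have $p_j(t)\le\rho_jt$ on $[0,u_j]$. Order the items by nonincreasing $\rho_j$, let $A$ be the longest prefix of weight at most $\Omega$, and set

$$
L=\max\big\{\bar p(A),\ \max_j\bar p_j\big\}.
$$

Then $0<L\le P^*$. If $A$ contains every item, then $P^*=L$. Otherwise, let $k$ be the first item outside $A$. Every feasible $x$ satisfies

$$
p(x)\le\rho_k\Omega+\sum_j(\rho_j-\rho_k)x_j\le\bar p(A)+\rho_k\big(\Omega-u(A)\big)\le\bar p(A)+\bar p_k .
$$

In either case $P^*\le2L$.

Now put $K=\epsilon L/n$ and $r_j=\bar p_j-K\lfloor\bar p_j/K\rfloor\in[0,K)$. Consider the instance of (2PCK) with the same feasible set and with objective

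$$
q(x)=\sum_jq_j(x_j),\qquad q_j(t)=\frac{(\gamma_j-r_j+\beta_jt)_+}{K}.
$$

Its item profits $q_j(u_j)=\lfloor\bar p_j/K\rfloor$ are integers, and every feasible $x$ satisfies

$$
p(x)-\epsilon L\le Kq(x)\le p(x).
$$

In particular, its optimum is at most $2L/K=2n/\epsilon$. By Theorem 3 with $P^{\max}=\lceil2n/\epsilon\rceil$, we find a maximizer $x'$ of $q$ in $O(n^2/\epsilon)$ time, which also covers the preprocessing. If $x^*$ maximizes $p$, then

$$
p(x')\ge Kq(x')\ge Kq(x^*)\ge P^*-\epsilon L\ge(1-\epsilon)P^* . \qquad\square
$$
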